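# Change moves and the inclusion order: perfect simulation for weakly repulsive marked point processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Births and deaths do not preserve set inclusion for a repulsive point process. We ask whether change moves can repair this. For the Strauss and Candy models, no reversible choice with unit death rate does so at all patterns. For weak repulsion, however, it can be done at patterns of nearly uniform density, under an explicit condition on the interaction. Given also a mean field stability condition, we obtain an exact sampler for homogeneous, finite range, sufficiently weak pairwise repulsion. On a torus of any size it proposes $O(n\log n)$ points on average, where $n$ is activity times volume. It also samples the unique Gibbs process on the whole space. For the planar Strauss process with interaction parameter $\gamma$ close enough to 1, both conditions hold for $\beta\pi r^2\log(1/\gamma)\le16.7$. The best previous guarantees known to us in this regime are 2 for coupling from the past and 7.56 for any exact method.

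*Keywords:* Change move; Coupling from the past; Exact simulation; Marked point process; Monotonicity

## 1. Introduction

Coupling from the past (Propp and Wilson, 1996) works best when the dynamics preserve an order. Repulsive point processes are usually handled without one. In the algorithm of Kendall and Møller (2000), a lower and an upper pattern enclose all trajectories, and each governs the births in the other. A point of the upper pattern that is missing from the lower one is *undecided*. Such points make nearby births undecided in turn, and the method fails when they multiply faster than they die.

Van Lieshout and Stoica (2006) carried this and three other exact samplers over to marked point processes. They reported that they could find no order for the Candy model. Separately, they suggested change moves, which replace one marked point by another, as a way to improve mixing. We combine the two remarks and ask: *can change moves create the missing order?*

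The known guarantees are expressed in terms of $\beta\int(1-\gamma)$, where $\beta$ is the activity and $\gamma$ the pair interaction function. Huber (2012) proved fast coalescence of the Kendall–Møller algorithm when this quantity is below 1. He reached 2 by adding the swap move of Dyer and Greenhill (2000), which does not preserve inclusion. Anand et al. (2023) gave a different exact sampler, efficient under strong spatial mixing. That property holds below $e$ (Michelen and Perkins, 2022). Building on Kondratiev et al. (2013), Göbel et al. (2026) established it up to a spectral threshold, which equals $7.559\ldots$ for the planar Strauss process.

We show that, for weak repulsion, change moves can be tuned so that an undecided point *moves instead of multiplying*, up to second order terms. Whenever such a point would block a transition, it makes that transition's move itself. For the planar Strauss process the resulting sampler is fast at more than twice the spectral threshold. Unlike the results above, ours needs $\gamma$ close to 1 and does not cover free boundaries.

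Several ingredients are borrowed. Rate inequalities for order preservation are classical for lattice particle systems (Cocozza-Thivent, 1985). The acceptance probability is the factorised Metropolis filter of Michel et al. (2014). Random maps built in stages appear in Wilson (2000), and updates adapted to the current bounds in Huber (2004) and Bhandari and Chakraborty (2020). The backward recursion follows Häggström and Steif (2000) and Ferrari et al. (2002). The free energy in Lemma 4 is a standard tool for Kac potentials (Presutti, 2009).

Section 2 defines the models and states the results. Section 3 examines what order preservation requires. The sampler is described in Section 4 and its speed is analysed in Section 5. Section 6 treats the Strauss and Candy models.

## 2. Marked point processes

### 2.1. Definitions

Let $K$ be the $d$-dimensional torus of integer side $N\ge5$, with Lebesgue measure $\nu$. Let $M$ be a complete separable metric space with a probability measure $\nu_M$, and put $\mu=\nu\times\nu_M$. Distances between marked points refer to their locations. A *cube* is a unit lattice cube times $M$. We write $X+u$ and $X-u$ for adding and deleting a point.

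A *grid* is a finite partition of $[0,1)^d\times M$ into cells of positive measure, repeated periodically. Fix a sequence of grids, each refining its predecessor. A *kernel* is a bounded, measurable, symmetric, translation invariant function $g\ge0$ of two marked points that vanishes at distances greater than 1. A grid is *$\varepsilon$-fine* for $g$ if
$$\sum_{Q'}\mu(Q')\operatorname{osc}_{Q\times Q'}g\le\varepsilon\qquad\text{for every cell }Q .$$
The kernel is *regular* if the sequence contains such a grid for every $\varepsilon>0$.

Let $g$ be a regular kernel with $\int g(\xi,y)\,\mu(dy)=1$ for all $\xi$. For $C,\theta>0$, let $\Pi$ be the distribution with density
$$f(X)\propto(C/\theta)^{|X|}\exp\Big(-\theta\sum_{\{y,z\}\subseteq X}g(y,z)\Big)\tag{1}$$
with respect to the Poisson process of intensity $\mu$. Its conditional intensity is
$$\lambda(\xi;X)=(C/\theta)\exp\Big(-\theta\sum_{y\in X}g(\xi,y)\Big).$$
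Thus $\beta=C/\theta$ and $\gamma=e^{-\theta g}$, so that $C=\beta\int\log(1/\gamma)$. Weak repulsion means small $\theta$, and $\beta\int(1-\gamma)\to C$ as $\theta\to0$.

Define $\rho$ by $\rho e^\rho=C$. Then $\rho/\theta$ is the mean field approximation to the intensity (cf. Baddeley and Nair, 2012). A pattern $X$ is *$\delta$-uniform* on a grid if $\big|\theta|X\cap Q|-\rho\mu(Q)\big|\le\delta\mu(Q)$ for every cell $Q$.

Let $G$ be the integral operator with kernel $g$. Let $\sigma\ge0$ be the least number such that $\langle x,Gx\rangle\ge-\sigma\|x\|^2$ on $L^2(\mathbb R^d\times M)$. The same inequality holds on every torus, as one sees by extending $x$ periodically and truncating to a large box. For a kernel $k$, put
$$Tk(\xi,u)=\int k(\xi,z)\,\big(g(\xi,u)-g(z,u)\big)^+\mu(dz).$$

### 2.2. Results

We use an order condition and a stability condition.

**(A)** There is a regular kernel $k$ with $\{k>0\}\supseteq\{g>0\}$ such that $k-\rho Tk$ has a positive lower bound on $\{k>0\}$.

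**(B)** $(e^\rho-1)\sigma<1$.

**Theorem 1.** *Let $g$ and $C$ be as in Section 2.1 and satisfy (A) and (B). There are constants $\theta_0>0$ and $c<\infty$, and a tuning of Algorithm 2 below, such that the following hold for all $\theta\le\theta_0$.*

*(i) On every torus $K$, the algorithm returns an exact sample from (1). The expected number of proposed points is at most $c\,n\log n$, where $n=C\nu(K)/\theta$.*

*(ii) There is exactly one Gibbs process on $\mathbb R^d\times M$ with conditional intensity $\lambda$. The algorithm samples its restriction to any bounded window exactly, in almost surely finite time.*

Handling a proposal takes time at most quadratic in the number of nearby points.

**Corollary 2.** *Conditions (A) and (B) hold in the following cases. Theorem 1 therefore applies when $C$ is fixed and $\gamma$, respectively $\gamma_{\rm r}$, is close enough to 1.*

*(i) The planar Strauss process of range $r$, with $C=\beta\pi r^2\log(1/\gamma)\le16.7$.*

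*(ii) The Candy model with segments of fixed length, crossing tolerance $0.05$ and $C\le13.5$, if $\gamma_{\rm o}=\gamma_{\rm r}^\alpha$ for a sufficiently small fixed $\alpha\ge0$.*

## 3. Change moves and the inclusion order

Consider dynamics with unit death rate and birth rate $\lambda$. In addition, a point $z$ changes into $\xi$ at rate $s(z\to\xi;Y)\,\mu(d\xi)$, where $Y$ is the rest of the pattern. Detailed balance reads
$$\lambda(z;Y)\,s(z\to\xi;Y)=\lambda(\xi;Y)\,s(\xi\to z;Y).\tag{2}$$
The total arrival rate at $\xi$ is $a(\xi;X)=\lambda(\xi;X)+\sum_{z\in X}s(z\to\xi;X-z)$.

Suppose a Markovian coupling preserves inclusion between two patterns that differ by a point $u$. The death of a common point $z$ in the larger pattern must coincide with its death in the smaller. This exhausts both death rates, so a move of $z$ in the larger pattern must coincide with the same move in the smaller. Also, every arrival in the smaller pattern must occur in the larger. Hence, for almost all $\xi$,
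$$s(z\to\xi;Y+u)\le s(z\to\xi;Y),\qquad a(\xi;X+u)\ge a(\xi;X).\tag{3}$$

Conversely, under (3), every birth or move that $u$ suppresses can be matched with the move $u\to\xi$. The patterns then stay nested and differ by at most one point.

**Proposition 3.** *Fix $X$ and $\xi$, and assume (2). Suppose $a(\xi;X)\ge a(\xi;X-u)$ for all $u\in X$. Suppose also that the first inequality in (3) holds for both $z\to\xi$ and $\xi\to z$, with $Y=X-z-u$, for all distinct $u,z\in X$. Then the matrix with zero diagonal and entries*
$$W(u,z)=\exp\big(\theta(g(\xi,u)-g(z,u))^+\big)-1,$$
*indexed by $\{u\in X:g(\xi,u)>0\}$, has spectral radius less than 1.*

*Proof.* Put $s_z=s(z\to\xi;X-z)$ and $Y=X-z-u$. The inequality for $z\to\xi$ gives $s(z\to\xi;Y)\ge s_z$. The one for $\xi\to z$, together with (2), gives $s(z\to\xi;Y)\ge e^{\theta(g(\xi,u)-g(z,u))}s_z$. Substituting in $a(\xi;X)\ge a(\xi;X-u)$ yields
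$$s_u\ge\lambda(\xi;X)\big(e^{\theta g(\xi,u)}-1\big)+\sum_zW(u,z)s_z>\sum_zW(u,z)s_z .$$
A non-negative matrix that strictly decreases every coordinate of a positive vector has spectral radius less than 1. ∎

In the Strauss and Candy models, $\xi$ can interact with two clusters of $j$ points that do not interact with each other. The spectral radius then grows linearly in $j$. So (3) cannot hold at all patterns, however weak the repulsion. Condition (A) will provide it at nearly uniform patterns, and (B) will bring all trajectories there.

## 4. Exact algorithm with change moves

### 4.1. Description

Multiply $k$ by a constant so that
$$k\ge1+\rho g+\rho Tk\quad\text{on }\{k>0\}.\tag{4}$$
Put
$$\kappa(\xi,z)=k(\xi,z)\exp\Big(\rho\int\big(g(\xi,y)-g(z,y)\big)^+\mu(dy)\Big).$$
This is symmetric because $g(\xi,\cdot)$ and $g(z,\cdot)$ have the same integral.

Let $J=2\rho5^d+1$. Let $\chi(\xi,z;Y)$ indicate that $Y$ has fewer than $J/\theta$ points within distance 1 of $\xi$, and likewise for $z$. Our change rate is
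$$s(z\to\xi;Y)=\kappa(\xi,z)\,\chi(\xi,z;Y)\exp\Big(-\theta\sum_{y\in Y}\big(g(\xi,y)-g(z,y)\big)^+\Big).\tag{5}$$
It satisfies (2), since multiplication by $\lambda(z;Y)$ turns the summand into $\max\{g(\xi,y),g(z,y)\}$.

**The change update.** Arrivals $(t,\xi,V)$ form a Poisson process of intensity $\theta^{-1}dt\,\mu(d\xi)\,dV$, with $V\in[0,A]$. An arrival has no effect, or has an *outcome* $o$. The outcome $o=\emptyset$ is the birth of $\xi$, and $o=z$ is the move $z\to\xi$. In state $X$, outcome $o$ must receive a set of values $V$ of length
$$r_\emptyset(X)=\theta\lambda(\xi;X),\qquad r_z(X)=\theta\,s(z\to\xi;X-z)\,\mathbf 1\{z\in X\}.$$

We allocate these sets with the help of bounds $L\subseteq X\subseteq U$. Put
$$Z=\{z\in U:k(\xi,z)>0\},\qquad \Delta=Z\setminus L,\qquad \Omega=\{\emptyset\}\cup(Z\cap L).$$
Let $v_\emptyset(u)=\theta g(\xi,u)$. Let $v_z(u)=\theta(g(\xi,u)-g(z,u))^+$ for $u\neq z$, and $v_z(z)=0$. These weights vanish for $u\in U\setminus Z$.

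Call the arrival *calm* if $U$ has fewer than $J/\theta$ points within distance 2 of $\xi$ and
$$r_u(U)\ge\sum_{o\in\Omega\cup\Delta}r_o(U)\,v_o(u)\qquad\text{for all }u\in Z.\tag{6}$$
At a calm arrival the factors $\chi$ equal 1. Hence, for $o\in\{\emptyset\}\cup(X\cap Z)$,
$$r_o(X)=r_o(U)\,e^{h_o(X)},\qquad h_o(X)=\sum_{u\in U\setminus X}v_o(u).\tag{7}$$
Define remainders
$$e_o(X)=\begin{cases}r_o(U)\big(e^{h_o(X)}-1-h_o(X)\big),&o\in\Omega,\\ r_o(U)\big(e^{h_o(X)}-1\big),&o\in\Delta.\end{cases}$$
They satisfy $0\le e_o(X)\le e_o(L)$. Lay out the following disjoint slots in $[0,A]$, listing points in order of creation. Subtracting the outcome $\emptyset$ removes nothing.

| Slot | Length | Outcome for $X$ | New $L$ | New $U$ |
|---|---|---|---|---|
| (a) $o\in\Omega$ | $r_o(U)$ | $o$ | $L-o+\xi$ | $U-o+\xi$ |
| (b) $o\in\Omega$, $u\in\Delta$ | $r_o(U)v_o(u)$ | $u$ if $u\in X$, otherwise $o$ | $L-o+\xi$ | $U-u+\xi$ |
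| (c) $u\in\Delta$ | $r_u(U)-\sum_{o\in\Omega}r_o(U)v_o(u)$ | $u$ if $u\in X$, otherwise none | $L$ | $U-u+\xi$ |
| (d) $o\in\Omega\cup\Delta$ | $e_o(L)$ | $o$ on an initial part of length $e_o(X)$, if $o\in\{\emptyset\}\cup X$; otherwise none | $L\setminus\{o\}$ | $U+\xi$ |

The lengths in (c) are non-negative by (6). Outside the slots nothing changes. Only slots (d) can increase $|U\setminus L|$.

If the arrival is not calm, give the outcomes consecutive intervals of lengths $r_o(X)$. Add $\xi$ to $U$, and delete from $L$ all points within distance 1 of $\xi$.

In both cases the total length used is bounded uniformly in $X,L,U$ and $\theta\le1$. We take $A$ to be such a bound.

**Certified cubes.** The bounds are initialised after a birth-and-death run on $[0,\tau]$, in which $V$ ranges over $[0,C]$. Here $\tau=q\log(1/\theta)$. The constants $q,\eta,R,\varepsilon$ are fixed in Section 5.

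Put $t_0=\tau-R$. Cut $[t_0,\tau]$ and $[0,C]$ into intervals of length at most $\varepsilon$, with $\tau-R/2$, respectively $\rho\pm\eta$, among the cut points. Classify arrivals by their cell in an $\varepsilon$-fine grid, by $V$, by arrival time and by death time. Allow $[0,t_0)$ as an extra class of arrival times and $(\tau,\infty)$ as an extra class of death times. The resulting classes are called *boxes*.

A cube is *certified* if, in every cube within distance $2R$ of it,

- all points proposed in step (1) below have died by time $t_0$, and
- the number of arrivals in each box lies within a factor $1\pm\varepsilon$ of its mean.

**Algorithm 1 (one round).** The input is a pattern $X$. Each proposed point has an independent unit exponential lifetime, counted from time 0 for the points of step (1). When it dies, it is removed from all patterns.

1. *Gibbs sweep.* Cut each cube into $\lceil C/\theta\rceil$ strips of equal volume, and visit them at independent uniform times in $[-1,0]$. In each strip, propose Poisson patterns of intensity $(C/\theta)\mu$ until an empty one appears. Replace the content of the strip by the first accepted proposal. The acceptance probability is $\exp(-\theta\sum g)$, summed over pairs within the proposal and pairs joining it to points outside the strip.
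2. *Births and deaths.* During $[0,\tau]$, generate arrivals with $V\in[0,C]$, and add $\xi$ to $X$ if $V\le\theta\lambda(\xi;X)$.
3. *Bounds.* In an uncertified cube, let $L$ be empty and let $U$ consist of all proposed points still alive. In a certified cube do the same, except for living points that arrived after $\tau-R/2$. Put these in $L$ if $V\le\rho-\eta$, and omit them from $U$ if $V>\rho+\eta$.
4. *Change moves.* During $[\tau,2\tau]$, apply the change update to $X$, $L$ and $U$.

The bounds do not depend on the input. A cube is *decided* if $L=U$ in it at time $2\tau$.

Call strip visits and arrivals *events*. A *chain* to a cube $b$ is a sequence of events at increasing times, such that consecutive cubes are within distance 3 and the last is within distance 3 of $b$. Let $\ell_b$ be the maximal length of such a chain, and put
$$R_b=(3+\sqrt d)(\ell_b+2)+2R.$$
Let $I(b)$ be empty if $b$ is decided. Otherwise let it be the set of cubes within distance $R_b$ of $b$.

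**Algorithm 2.** Let $B_0$ be the set of cubes to be sampled.

1. For $j=1,2,\dots$, generate an independent round, with map $F_j$ and sets $I_j(b)$. Put $B_j=\bigcup_{b\in B_{j-1}}I_j(b)$.
2. Stop when $B_j=\emptyset$, and return $F_1\circ\dots\circ F_j(\emptyset)$ on $B_0$.

### 4.2. Proof of correctness

Step (1) consists of Gibbs updates by rejection sampling, and it leaves only proposed points. Step (2) is the usual birth-and-death process. Both preserve $\Pi$. Lemma 5 below shows that $L\subseteq X\subseteq U$ after step (3), for every input. Inspection of the updates shows that step (4) maintains these inclusions.

At a calm arrival, an outcome $o\in\Omega$ receives total length $r_o(U)(1+h_o(X))+e_o(X)$. An outcome $u\in\Delta\cap X$ receives $r_u(U)+e_u(X)$. By (7), these equal $r_o(X)$ and $r_u(X)$. The slots are determined by $\xi$ and the past. So in step (4), $X$ on its own is the jump process with birth rate $\lambda$, unit death rate and change rate (5). Its arrival rate is bounded and it is reversible for $\Pi$. Hence a round preserves $\Pi$.

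An event alters $(X,L,U)$ only within distance 1 of its cube, and reads it only within distance 2. The final triple in $b$, and $R_b$ itself, are therefore determined by the input and the random numbers within distance $R_b$ of $b$. By induction, $F_1\circ\dots\circ F_j(X)$ on $B_0$ depends on $X$ only through its restriction to $B_j$.

Take $X\sim\Pi$ independent of the rounds. Then $F_1\circ\dots\circ F_j(X)\sim\Pi$, and it agrees with the output whenever $B_j=\emptyset$. The output is thus exact once $\mathbb P(B_j\ne\emptyset)\to0$, which we prove in Section 5.3.

## 5. Speed of convergence

Constants, including those implied by $O(\cdot)$, do not depend on $\theta$ or $K$. For a cube $b$ and a small $a>0$ with $e^{2a}\le2$, put
$$\omega(\xi)=e^{-a\,\mathrm{dist}(\xi,b)},\qquad\|x\|_\omega^2=\int\omega x^2\,d\mu .$$

### 5.1. The birth-and-death stage

**Lemma 4.** *Assume (B), and let $a$ be small enough. Let $w_t(\xi)\in[Ce^{-3C},C]$ be measurable and uniformly Lipschitz in $t$, with $w_0=\rho$ and*
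$$\dot w=Ce^{-Gw}-w+\zeta .$$
*Then, for positive constants $c_1,c_2$,*
$$\|w_t-\rho\|_\omega^2\le c_1\int_0^te^{-c_2(t-s)}\|\zeta_s\|_\omega^2\,ds .$$

*Proof.* Put $x=w-\rho$ and $p=\log(w/\rho)+Gx$. Since $G1=1$ and $\rho=Ce^{-\rho}$, we have $\dot w=w(e^{-p}-1)+\zeta$. Consider
$$H=\int\omega\Big(w\log\frac w\rho-w+\rho+\tfrac12\,x\,Gx\Big)d\mu .$$

By concavity of the logarithm and $w\le C$,
$$\frac{\log(w/\rho)}{w-\rho}\ge\frac{\log(C/\rho)}{C-\rho}=\frac1{e^\rho-1}=:\sigma'>\sigma .$$
Hence $x\log(w/\rho)\ge\sigma'x^2$ and, by integration, $w\log(w/\rho)-w+\rho\ge\sigma'x^2/2$.

On the support of $g$ we have $\omega(\xi)/\omega(y)=1+O(a)$. Applying the definition of $\sigma$ to $\omega^{1/2}x$ gives $\int\omega\,x\,Gx\,d\mu\ge-(\sigma+O(a))\|x\|_\omega^2$. For small $a$, it follows that $H$ is comparable to $\|x\|_\omega^2$, and that
$$\|p\|_\omega\|x\|_\omega\ge\int\omega px\,d\mu\ge\tfrac12(\sigma'-\sigma)\|x\|_\omega^2 .$$

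The bounds on $w$ give $\|p\|_\omega=O(\|x\|_\omega)$ and $\|\dot w\|_\omega=O(\|x\|_\omega+\|\zeta\|_\omega)$. They also give $pw(e^{-p}-1)\le-c_3p^2$ with $c_3>0$. By the symmetry of $g$,
$$\dot H=\int\omega p\dot w\,d\mu+O(a)\|x\|_\omega\|\dot w\|_\omega\le-c_3\|p\|_\omega^2+O(a)\|x\|_\omega^2+O\big(\|x\|_\omega\|\zeta\|_\omega\big).$$
For small $a$ this is at most $-c_2H+O(\|\zeta\|_\omega^2)$. As $H_0=0$, Gronwall's inequality finishes the proof. ∎

**Lemma 5.** *Assume (B). Given a small $\eta>0$, choose $R$ large and then $\varepsilon$ small. In every certified cube $b$, and for every input,*
$$|\theta\lambda(\xi;X_t)-\rho|\le\eta\qquad(\xi\in b,\ \tau-R/2\le t\le\tau).$$
*Consequently $L\subseteq X_\tau\subseteq U$. On certified cubes, $L$ and $U$ are $O(\eta)$-uniform. A given cube is uncertified with probability $O(\theta^{-1}e^{-\tau}+e^{-c_4/\theta})$, where $c_4>0$.*

*Proof.* Fix a realisation in which $b$ is certified, and an input. Write $m_t(\xi)=\theta\sum_{y\in X_t}g(\xi,y)$. For $t\in[t_0,\tau]$, the box counts give the following in each cell $Q$ covered by the certificate:

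- At most $2C\mu(Q)/\theta$ proposed points are alive at time $t$.
- At most $2Ce^{-(t-t_0)}\mu(Q)/\theta$ of them arrived before $t_0$.
- At most $4C\varepsilon\mu(Q)/\theta$ points arrive or die in any one of the time intervals.

So, within distance $R$ of $b$, we have $m\le3C$, and $m$ oscillates by $O(\varepsilon)$ on each product of a time interval and a cell.

Fix $t$, and fix $\xi$ within distance $R-1$ of $b$. An arrival $(s,y,V)$ with $s\ge t_0$ and death time $s'$ contributes $\theta\varphi$ to $m_t(\xi)$, where
$$\varphi=g(\xi,y)\,\mathbf 1\{s\le t<s',\ V\le Ce^{-m_{s-}(y)}\}.$$
Weight the oscillation of $\varphi$ on each box by $\theta$ times the mean count of that box. The sum is $O_R(\varepsilon)$, by the previous paragraph and the fineness of the grid. Bounding $\varphi$ by its extremes on each box, we may therefore replace the sum over arrivals by the integral against their intensity:
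$$m_t(\xi)=\int_{t_0}^te^{-(t-s)}G(Ce^{-m_s})(\xi)\,ds+O(e^{-(t-t_0)})+O_R(\varepsilon).\tag{8}$$
This step is deterministic, so the dependence of $m$ on the arrivals does no harm.

Within distance $R$ of $b$, let $w$ solve $\dot w=Ce^{-m}-w$ with $w_{t_0}=\rho$. Elsewhere let $w=\rho$. Then $Ce^{-3C}\le w\le C$. By (8), within distance $R-1$ both $m-Gw$ and the residual $\zeta$ are $O(e^{-(t-t_0)})+O_R(\varepsilon)$. Elsewhere $|\zeta|\le C$.

Lemma 4 now makes $\|w_t-\rho\|_\omega$ as small as we wish for $t\ge t_0+R/2$, if $R$ is large and then $\varepsilon$ small. On $b$ we have $|Gw_t-\rho|=O(\|w_t-\rho\|_\omega)$. Since $\theta\lambda=Ce^{-m}$ and $Ce^{-\rho}=\rho$, the first claim follows, and with it the inclusions.

We may assume that $\varepsilon$ and $e^{-R/2}$ are at most $\eta$. For a cell $Q\subseteq b$, the box counts give
$$(1-\varepsilon)(\rho-\eta)(1-e^{-R/2})\le\frac{\theta|L\cap Q|}{\mu(Q)}\le\frac{\theta|U\cap Q|}{\mu(Q)}\le(1+\varepsilon)(\rho+\eta+Ce^{-R/2}),$$
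which is the stated uniformity.

Step (1) proposes at most $e$ points per strip on average, and each survives to $t_0$ with probability $e^{R-\tau}$. The certificate involves a bounded number of boxes. Their counts are Poisson, with means that are either zero or of order $1/\theta$. Chernoff's bound gives the last claim. ∎

### 5.2. The change stage

**Lemma 6.** *Assume (A). There are a grid and a $\delta>0$ with the following property for small $\theta$. If $U$ contains a $\delta$-uniform pattern $X$, and $U\setminus X$ has at most $\delta/\theta$ points within distance 2 of $\xi$, then an arrival at $\xi$ is calm.*

*Proof.* A ball of radius 2 meets at most $5^d$ cubes, so the counting condition holds for small $\delta$.

Take a grid that is $\varepsilon'$-fine for $g$ and $k$. Let $\varphi(y)$ be any of
$$g(\xi,y),\qquad\big(g(\xi,y)-g(z,y)\big)^+,\qquad k(\xi,y)\big(g(\xi,u)-g(y,u)\big)^+ .$$
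Uniformly in $\xi,z,u$, we have $\theta\sum_{y\in U}\varphi(y)=\rho\int\varphi\,d\mu+O(\varepsilon'+\delta)$. Omitting one point changes the sum by $O(\theta)$. Up to errors $O(\varepsilon'+\delta+\theta)$, therefore,
$$r_\emptyset(U)=\rho,\qquad\frac{r_z(U)}\theta=k(\xi,z),\qquad\frac1\theta\sum_or_o(U)v_o(u)=\rho g(\xi,u)+\rho Tk(\xi,u).$$
Now (6) follows from the margin in (4). ∎

**Lemma 7.** *Assume (A) and (B). The constants can be chosen so that, for small $\theta$ and every torus of side at most $N_0=\lceil3\theta^{-2}\rceil$, each cube is undecided with probability at most $\theta^{4d+4}$.*

*Proof.* Put $S^b_t=\sum_{u\in U_t\setminus L_t}\omega(u)$, with $\omega$ centred at $b$. We first bound its drift in step (4), assuming that arrivals are calm and that $\theta S^{b'}\le\delta/2$ for all cubes $b'$. The latter assumption implies that every ball of radius 2 holds at most $\delta/\theta$ undecided points.

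Deaths contribute $-S^b$. Slots (a) contribute nothing.

Slots (b) and (c) remove an undecided point $u$ and create at most one, within distance 2 of $u$. For a given $u$ their total length is $r_u(U)=O(\theta)$, so this happens at rate $O(1)$. The resulting upward drift is $O(a)S^b$.

For slots (d), note that $h_o(L)=O(\theta|\Delta|)$, that $\sum_{o\in\Omega}r_o(U)=O(1)$, and that $\sum_{o\in\Delta}r_o(U)=O(\theta|\Delta|)$. Their total length is therefore $O(\theta^2|\Delta|^2)=O(\delta\theta|\Delta|)$. Each creates at most two undecided points, within distance 1 of $\xi$. Integration against $\theta^{-1}\mu(d\xi)$ gives an upward drift $O(\delta)S^b$.

We now fix the constants, in this order:

1. Take the grid and $\delta$ from Lemma 6. Decrease $\delta$ and $a$ until Lemma 4 applies and the total upward drift is at most $S^b/2$.
2. Choose $\eta$ so small that, when all cubes are certified, $L_\tau$ and $U_\tau$ are $\delta$-uniform and $\theta S^b_\tau\le\delta/4$ for all $b$.
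3. Take $R$ and $\varepsilon$ from Lemma 5, with a grid refining that of Lemma 6.

Let $X^*$ be the trajectory of an independent input with law $\Pi$. It has law $\Pi$ at all times. Let $p_0$ be the probability that some cube is uncertified. Since $L_\tau\subseteq X^*_\tau\subseteq U_\tau$, a sample from $\Pi$ fails to be $\delta$-uniform with probability at most $p_0$. The expected number of arrivals in step (4) that find $X^*$ non-uniform is thus at most $A\tau\nu(K)p_0/\theta$.

Suppose all cubes are certified. Set all $S^b$ to zero from the first such arrival onwards, and stop as soon as some $\theta S^b$ exceeds $\delta/2$. Until then all arrivals are calm by Lemma 6, so the drift bounds apply. Up to the stopping time, $e^{(t-\tau)/2}S^b_t$ is a supermartingale. So is $\exp(S^b_t/10)$, because upward jumps have size at most 2 and deaths have size at most 1.

If $b$ is undecided, then $S^b_{2\tau}\ge1$. The maximal inequality and Markov's inequality give
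$$\mathbb P(b\text{ undecided})\le p_0+\frac{A\tau\nu(K)}\theta\,p_0+\nu(K)e^{-\delta/(40\theta)}+\frac\delta{4\theta}e^{-\tau/2}.$$
Here $\nu(K)=O(\theta^{-2d})$ and $e^{-\tau}=\theta^q$. By Lemma 5, $p_0=O\big(\nu(K)(\theta^{q-1}+e^{-c_4/\theta})\big)$. A sufficiently large $q$ proves the claim. ∎

### 5.3. Proof of Theorem 1

Counting chains gives $\mathbb P(\ell_b\ge j)\le(c_5\tau/\theta)^j/j!$. For small $\theta$, it follows that
$$\mathbb P(R_b>\theta^{-2})\le e^{-1/\theta},\qquad\mathbb ER_b^{2d}=O(\theta^{-4d}).$$

By locality, the event that $b$ is undecided and $R_b\le\theta^{-2}$ has the same probability on all tori of side at least $N_0$, and on $\mathbb R^d$. By Lemma 7, then, $\mathbb P(b\text{ undecided})\le2\theta^{4d+4}$ on every torus and on $\mathbb R^d$. The Cauchy–Schwarz inequality gives $\mathbb E|I(b)|=O(\theta^2)$, which is at most $\theta$ for small $\theta$. Since the rounds are independent,
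$$\mathbb P(B_j\neq\emptyset)\le\mathbb E|B_j|\le|B_0|\,\theta^j.\tag{9}$$

(i) Exactness follows from (9) and Section 4.2. The expected number of rounds is at most $3+\log\nu(K)/\log(1/\theta)$. Each round proposes $O(n\log(1/\theta))$ points on average. Wald's identity gives a total of $O(n\log n)$.

(ii) Run Algorithm 2 on $\mathbb R^d$ with finite $B_0$, generating random numbers as they are needed. By (9), it inspects an almost surely bounded region.

Now let $X$ be any Gibbs process, and run the rounds inside a large box only, keeping the points outside fixed. Declare cubes uncertified, and arrivals not calm, whenever the relevant test would look outside the box. By Section 4.2, these rounds preserve the conditional law of $X$ given the outside.

If the inspected region lies well inside the box, the composition of sufficiently many rounds agrees on $B_0$ with the output of the algorithm. Letting the box grow shows that the output has the law of $X$ on $B_0$. This proves exactness and uniqueness. The same argument with an empty boundary shows that the finite volume distributions converge in total variation on bounded windows. The range is finite, so their limit is a Gibbs process. ∎

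## 6. Examples

The kernels below are continuous outside a closed set whose sections are null, and the mark spaces are compact. They are therefore regular for dyadic grids.

### 6.1. Strauss process

Take $d=2$, no marks, range 1 and $g(\xi,y)=\pi^{-1}\mathbf 1\{|\xi-y|\le1\}$. The Fourier transform of $g$ is $2J_1(t)/t$, where $J_1$ is the Bessel function. This gives $1/\sigma=7.559\ldots$ (Göbel et al., 2026, Table 1).

Let $k(\xi,z)=1+|\xi-z|^2$ for $|\xi-z|\le1$. For $|\xi-u|=s\le1$ we have $Tk(\xi,u)=F(s)$, where
$$\pi F(s)=\int_{|z|\le1,\ |z-(s,0)|>1}(1+|z|^2)\,dz .$$
Put $\psi=\arccos(s/2)$. Differentiating along the moving boundary gives
$$\pi F'(s)=\int_{-\psi}^{\psi}(2+s^2-2s\cos\phi)\cos\phi\,d\phi=(4+s^2)\sin\psi-2s\psi .$$
Since $F(0)=0$, $\sin\psi\le1-s^2/8$ and $\psi\ge\pi/2-\pi s/6$, we obtain
$$\pi F(s)\le4s-\tfrac\pi2s^2+\big(\tfrac16+\tfrac\pi9\big)s^3 .$$

Let $P(s)$ be $0.48\pi(1+s^2)$ minus the right-hand side. Then $P''\ge3$ on $[0,1]$, $P(0.8)>0.014$ and $|P'(0.8)|<0.07$. Hence $P\ge0.014-0.07^2/6>0$, so that $Tk\le0.48\,k$.

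If $C\le16.7$, then $\rho<2.083$. Thus $0.48\rho<1$ and $e^\rho-1<7.03<1/\sigma$. This proves Corollary 2(i).

For this model, (A) is sharp as a condition for order. Let $r_*$ be the top eigenvalue of the operator with kernel $\pi^{-1}\mathbf 1\{|z-u|>1\}$ on the unit disc.

- If $\rho r_*<1$, then $k=\sum_{j\ge0}(\rho T)^j1$ is radial and continuous on the disc, and (A) holds.
- If $\rho r_*>1$, restrict the top eigenfunction to a $\delta$-uniform pattern. Its Rayleigh quotient for the matrix $W$ of Proposition 3 tends to $\rho r_*$ as the grid is refined and $\delta,\theta\to0$. So no change rates satisfy the hypotheses of that proposition at such patterns.

The constant test function gives $r_*\ge3\sqrt3/(4\pi)$. The limiting value of $C$ therefore lies between $16.7$ and $27.2$.

### 6.2. Candy model

Segments have length $l$ and uniform orientation. A pair receives the factor $\gamma_{\rm r}$ if its centres are within $l/2$ and its angle differs from $\pi/2$ by more than $0.05$. Certain misaligned pairs with nearby endpoints, and centres further apart, receive the factor $\gamma_{\rm o}$ (van Lieshout and Stoica, 2006, Section 2.1.3). Scale the range to 1. With $\gamma_{\rm o}=\gamma_{\rm r}^\alpha$, the kernel $g$ is proportional to $\mathbf 1_{\rm r}+\alpha\mathbf 1_{\rm o}$, a combination of the indicators of the two relations. Its integral is constant by isotropy.

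First let $\alpha=0$ and $k=(1+s^2)\mathbf 1_{\rm r}$, where $s$ is the distance between centres in units of $l/2$. Among the orientations that interact with $\xi$, the fraction nearly perpendicular to $u$ is at most $\epsilon_0=0.1/(\pi-0.1)<0.033$. The mean of $1+s^2$ over the disc is $3/2$, so
$$Tk\le(1-\epsilon_0)F(s)+\tfrac32\epsilon_0\le0.514\,k\quad\text{on }\{k>0\}.$$
The operator $G$ is the tensor product of the Strauss operator and an operator with spectrum in $[-\epsilon_0,1]$. Hence $\sigma$ is no larger than in Section 6.1. If $C\le13.5$, then $\rho<1.945$, and both conditions hold.

For $\alpha>0$, add $\alpha'\mathbf 1_{\rm o}$ to $k$. This changes $Tk$ by $O(\alpha+\alpha')$ on pairs of the first kind, and $Tk=O(\alpha)$ on pairs of the second kind. The constant $\sigma$ changes by $O(\alpha)$. Taking $\alpha'$ small, and then $\alpha$ much smaller, proves Corollary 2(ii).

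## 7. Conclusion

Change moves can do more for an exact sampler than speed up its mixing. For the dynamics of Section 3, they cannot make the Strauss or Candy model monotone at all patterns. They can do so at the nearly uniform patterns that occur under weak repulsion, and this suffices for coupling from the past. For the planar Strauss process with $\gamma$ close to 1, the guaranteed range becomes more than twice the spectral threshold.

The result is asymptotic in the strength of the interaction. We have not estimated $\theta_0$, and the certificate was designed for the proof rather than for practice. It remains open whether slots (b) and (c) give a comparable gain at moderate values such as $\gamma=1/2$. Free boundaries, where the mean field intensity is not constant, are also left open.
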